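# The Price of Time Consistency in Multistage Distributionally Robust Convex Optimization with Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Imposing moment constraints conditionally at every node makes a multistage distributionally robust problem time consistent. We determine what this costs in conservatism and in computation. The problems have $T$ stages, compact convex decision sets, $m$-dimensional noise, and a Lipschitz cost that is jointly convex in decisions and noise. For mean–covariance ambiguity with unrestricted support, the time-consistent value is at most the value of the stagewise independent model with the mean radius doubled and the covariance bound multiplied by $O(m\ln(2T)/\ln(2m))$. For a known mean this order is sharp once $T\ge\exp(Cm^3)$. In particular, it is $\Theta(\ln T)$ for scalar noise. For linear problems with known mean and size $S$, which includes the Lipschitz constant and the inverse additive tolerance, a covariance factor $O(m\ln S/\ln(2m))$ is achievable in randomized quasi-polynomial time. For each fixed $m$, improving it by more than an absolute constant is NP-hard. Finally, for every fixed closed convex ambiguity set that has finite rational support and contains a centered distribution, we find the approximation threshold exactly. It is the least dilation at which one member dominates the whole set in convex order.

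**Keywords** multistage stochastic programming · distributionally robust · time consistency · convex order · hardness of approximation

**Mathematics Subject Classification** 90C15 · 90C47 · 90C60 · 60E15

## 1 Introduction

A multistage problem alternates decisions $x_0,\dots,x_T$ with observations $\xi_1,\dots,\xi_T\in\mathbb R^m$, and $x_t$ may depend only on $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Suppose the distribution of each observation is only known to lie in an ambiguity set $\mathcal P$. There are two standard ways to minimize the worst-case expectation of a cost $F$. The *static* model keeps the stages independent:

$$V^s(\mathcal P)=\inf_{\pi}\ \sup_{P_1,\dots,P_T\in\mathcal P}\mathbb E_{P_1\otimes\cdots\otimes P_T}\big[F(\pi(\xi),\xi)\big],\tag{1}$$

where $\pi$ ranges over nonanticipative Borel policies. A solution of (1) may cease to be optimal when the problem is solved again at a later stage. The *nested* model

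$$V(\mathcal P)=\min_{x_0}\sup_{P_1\in\mathcal P}\mathbb E\Big[\min_{x_1}\ \cdots\ \sup_{P_T\in\mathcal P}\mathbb E\big[\min_{x_T}F(x,\xi)\big]\Big]\tag{2}$$

chooses a new worst case at every node and is time consistent in the sense of Shapiro [2].

Yu, Sun and Wang [1] combined (2) with the moment sets of Delage and Ye [3]. After an affine change of variables these sets are

$$\mathcal M(\gamma_1,\gamma_2)=\{P:\ \|\mathbb E_P\xi\|^2\le\gamma_1,\ \ \mathbb E_P[\xi\xi^\top]\preceq\gamma_2I\},\qquad \mathcal M(\gamma):=\mathcal M(0,\gamma).\tag{3}$$

They proved convergence of a Benders method that visits every node of a given scenario tree. They also identified the lack of an upper bound as the main obstacle to larger problems. Their model raises two questions.

The first is how conservative it is. Always $V^s\le V$. For inventory models with given means and supports the two values agree [4], but Xin and Goldberg [5] showed that they can differ when variances are given. Iancu, Petrik and Subramanian [6] compared given static and nested risk measures on a given tree. Agrawal et al. [7] compared independent and arbitrarily correlated variables with fixed marginals. To our knowledge, the worst-case gap between (1) and (2) under (3) has not been determined.

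The second is whether (2) can be solved without enumerating a tree. The general bounds for dual dynamic programming are exponential in the state dimension, both with ambiguity [8] and without it [9, 10]. The dimension-free bound of [11] requires strong convexity and is exponential in $T$. Exact solution is NP-hard already for two stages when $m$ grows [12], but this leaves approximation and fixed $m$ open.

The contribution of this paper is an answer to both questions for convex Lipschitz costs. We measure losses by the enlargement of the ambiguity set that compensates for them. Throughout, $c$ and $C$ are positive absolute constants and

$$D_m=m/\ln(2m).$$

First, we prove that $V(\mathcal M(\gamma_1,\gamma_2))\le V^s(\mathcal M(4\gamma_1,\,CD_m\ln(2T)\,\gamma_2))$, whatever the number of decisions and the Lipschitz constant (Theorem 9). For $\gamma_1=0$, a factor $cD_m$ is necessary when $T\ge m^2$, and a factor $cD_m\ln T$ is necessary when $T\ge\exp(Cm^3)$ (Proposition 10 and Theorem 13).

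Second, we consider linear problems with bounded decisions, an additive tolerance, and a size $S$ that includes the Lipschitz constant and the inverse tolerance. For a known mean, a covariance factor $CD_m\ln S$ is achievable in randomized time $S^{O(\log S)}$, while $cD_m\ln S$ is NP-hard for each fixed $m$ (Theorem 19). The method returns a policy and a statistical upper bound on its worst-case cost. For a fixed closed convex ambiguity set with finite rational support and a centered member, the algorithmic and hardness bounds meet exactly (Theorem 20).

Several tools are borrowed. Bounding a convex problem by a dominating distribution goes back to [13, 14]. The proof of Proposition 8 uses a conditionally independent copy, as in decoupling theory [15]. The lower bounds draw on tree codes [16] and the Johnson bound for list decoding. The algorithm combines polynomial decision rules [17] with the usual smoothing and truncation argument on product spaces [18], and no novelty is claimed for that step. The reduction composes label cover with a code, in the tradition of [19].

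Section 2 formulates the problem and constructs a dominating distribution. Section 3 determines the price of time consistency, Section 4 establishes the approximation thresholds, and Section 5 concludes.

## 2 Problem Formulation and a Dominating Distribution

**Assumption 1** *Each $x_t$ lies in a nonempty compact convex set $X_t$. The cost $F:\mathbb R^n\times\mathbb R^{mT}\to\mathbb R$ is jointly convex and $H$-Lipschitz in the Euclidean norm.*

This covers linear programs with bounded decisions and random right-hand sides whose constraints are enforced by exact penalties. Nominal means and covariances that depend on the stage can be absorbed into $F$. Random technology matrices and node-dependent covariances, which [1] allows, are not covered.

Below, $\mathcal P$ is either a set (3), with no restriction on the support, or a nonempty closed convex set of distributions on a finite subset of $\mathbb R^m$. Model (2) is the recursion

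$$Q_t(x_{[t-1]},\xi_{[t]})=\min_{x_t\in X_t}\mathcal Q_t(x_{[t]},\xi_{[t]}),\qquad \mathcal Q_{t-1}=\sup_{P\in\mathcal P}\mathbb E_{\xi_t\sim P}\,Q_t,\tag{4}$$

with $\mathcal Q_T=F$ and $V(\mathcal P)=Q_0$. By induction, all these functions are convex and $H$-Lipschitz. A process is *admissible* if its conditional distributions given the past lie in $\mathcal P$. A *tree* is a process with finitely many paths.

**Lemma 2** *$V(\mathcal P)$ is the minimum over policies of the supremum of the expected cost over admissible processes. It is also the supremum over admissible trees of the minimal expected cost on the tree.*

*Proof* Take the least-norm minimizer in (4) at each stage. This Borel policy costs at most $V(\mathcal P)$ under every admissible process.

Conversely, finitely supported members of $\mathcal P$ approach each supremum in (4). For (3), take conditional expectations on fine finite partitions. Choosing such members node by node shows that the supremum over trees of the cost of any nonanticipative map is at least $V(\mathcal P)$.

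These maps form a compact convex set in the product topology. The cost on a tree is convex and continuous in the map and linear in the law of the tree. Mixtures of two admissible trees are admissible. Fan's minimax theorem [20] therefore exchanges the minimum and the supremum. □

**Definition 3** *The price of time consistency $\Gamma(m,T)$ is the infimum of all $\gamma$ such that $V(\mathcal M(1))\le V^s(\mathcal M(\gamma))$ for every problem satisfying Assumption 1.*

**Definition 4** *Write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$.*

By Strassen's theorem [21], for integrable vectors this holds exactly when there is a coupling with $\mathbb E[Y\mid X]=X$. The order is preserved by mixtures. If $\mathbb EY=0$, then $aY\le_{cx}bY$ for $0\le a\le b$. For $a,b>0$, convexity also gives

$$X\le_{cx}aY,\quad X'\le_{cx}bY\quad\Longrightarrow\quad X+X'\le_{cx}(a+b)Y.\tag{5}$$

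Let $G$ be a standard Gaussian vector in $\mathbb R^m$. Up to the constant, the next lemma can also be deduced from van Handel's comparison theorem [22]. We give a direct proof.

**Lemma 5** *If $Z$ is symmetric, $\|Z\|^2\le m$ and $\mathbb E[ZZ^\top]\preceq I$, then $Z\le_{cx}10\sqrt{D_m}\,G$.*

*Proof* Put $a=D_m^{-1/2}$. The density of $az+G$ relative to $G$ is $\ell_z(g)=\exp(az^\top g-a^2\|z\|^2/2)$. The set $\Lambda=\{g:\mathbb E\,\ell_Z(g)\le4\}$ is symmetric.

For $\|z\|^2\le m$, the variable $z^\top Z$ is symmetric, is bounded by $m$, and has second moment at most $m$. Since $(\cosh y-1)/y^2$ increases with $|y|$,

$$\mathbb E\,\ell_Z(az+G)=\mathbb E\cosh(a^2z^\top Z)\le1+\frac{\cosh(\ln 2m)-1}{m}\le2 .$$

Hence $\alpha(z):=\Pr(az+G\in\Lambda)\ge1/2$. Put $w(z)=1/(8\alpha(z))\le1/4$ and

$$p(g\mid z)=1+\mathbf 1_\Lambda(g)\big(w(z)\ell_z(g)-\mathbb E[w(Z)\ell_Z(g)]\big).$$

This function is nonnegative, its Gaussian integral is $1+\frac18-\frac18=1$, and $\mathbb E\,p(g\mid Z)=1$. It therefore defines a coupling of $Z$ with a standard Gaussian vector.

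The subtracted term is even in $g$, so the conditional mean given $Z=z$ is $az/8+e(z)$, where $e(z)=w(z)\mathbb E[G\,\mathbf 1_\Lambda(az+G)]$. Thus $aZ/8+e(Z)\le_{cx}G$.

The function $e$ is odd and $\|e(z)\|\le\mathbb E|G_1|/4$. So $-e(Z)$ is a mixture of two-point distributions $\pm e$ with this norm bound. Conditioning $G/4$ on the sign of $e^\top G$ shows that it dominates each of them. By (5), $aZ/8\le_{cx}\frac54G$. □

For an integer $J\ge0$, let $R_J$ be independent of $G$, take each value $\pm2^j$ with probability $4^{-j-1}$ for $0\le j\le J$, and vanish otherwise. Define

$$Y_J=160\sqrt{D_m}\,R_JG,\qquad \mathbb E[Y_JY_J^\top]=12800\,D_m(J+1)\,I.\tag{6}$$

**Lemma 6** *If $\mathbb E[\xi\xi^\top]\preceq I$ and $X=\xi\,\mathbf 1\{\|\xi\|\le2^J\sqrt m\}$, then $X-\mathbb EX\le_{cx}Y_J$.*

*Proof* Let $X'$ be a copy of $X$, let $\epsilon$ be a random sign, and let $B$ be Bernoulli with mean $1/8$, all independent. Jensen's inequality and (5) give

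$$X-\mathbb EX\le_{cx}\epsilon(X-X')\le_{cx}2\epsilon X\le_{cx}16B\epsilon X .$$

Let $E_0=\{\|\xi\|\le\sqrt m\}$ and $E_j=\{2^{j-1}\sqrt m<\|\xi\|\le2^j\sqrt m\}$. By Markov's inequality, $\Pr(B=1,E_j)\le q_j:=4^{-j}/2$.

Hence $B\epsilon X$ is a mixture of $0$ and of vectors $2^jZ_j$ with weights $q_j$, $0\le j\le J$. Here $Z_j$ is symmetric, possibly with an atom at $0$, and

$$\|Z_j\|^2\le m,\qquad \mathbb E[Z_jZ_j^\top]=\frac{4^{-j}}{8q_j}\,\mathbb E[\xi\xi^\top\mathbf 1_{E_j}]\preceq I .$$

Apply Lemma 5 to each $Z_j$. □

We next define test functions for the lower bounds. For these bounds we may take $m$ to be a power of two, since ignoring fewer than half of the coordinates reduces $D_m$ by a factor of at most two.

Fix a Hadamard matrix of order $m$. For $\sigma\in\{\pm1\}^m$, multiply its columns by the signs in $\sigma$, and let $\mathcal H_\sigma$ consist of the resulting rows and their negatives. An *option* is a pair $k=(r,\sigma)$ with *scale* $r\in\{1,2,4,\dots\}$. Define

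$$y_\sigma(z)=\max_{v\in\mathcal H_\sigma}v^\top z/m,\qquad f_k(z)=\big(2r\,y_\sigma(z)-r^2\big)_+ .\tag{7}$$

Under the distribution $P_k$, the noise equals $rv$ with probability $r^{-2}$, where $v$ is uniform on $\mathcal H_\sigma$, and equals $0$ otherwise.

**Lemma 7** *We have $P_k\in\mathcal M(1)$ and $\mathbb E_{P_k}f_k=1$. There is an absolute constant $C_0\ge1$ such that every $P\in\mathcal M(\gamma)$ satisfies*

$$\mathbb E_Pf_k\le\gamma,\qquad \mathbb E_Pf_k^2\le4r^2\gamma,\qquad 2^{-m}\sum_\sigma\sum_r\mathbb E_Pf_{(r,\sigma)}\le C_0\gamma/D_m .\tag{8}$$

*Proof* The first two claims follow from orthogonality of the rows. We have $f_k\le\min\{y_\sigma^2,2ry_\sigma\}$ and $y_\sigma(z)^2\le\|z\|^2/m$, which gives the first two bounds in (8).

Only scales $r<2y_\sigma$ contribute to $\sum_rf_{(r,\sigma)}$, so this sum is at most $8y_\sigma^2$. For uniform $\sigma$, Hoeffding's inequality and a union bound over $2m$ signed sums give $\mathbb E_\sigma y_\sigma(z)^2\le C\ln(2m)\|z\|^2/m^2$. Finally, $\mathbb E_P\|\xi\|^2\le\gamma m$. □

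## 3 The Price of Time Consistency

The upper bound comes from simulating an admissible process, without anticipation, by independent ones. Lemma 6 handles $O(\ln T)$ scales. Larger jumps are so rare that all of them together cost only a constant.

**Proposition 8** *Let $\xi$ be a tree admissible for $\mathcal M(\gamma_1,1)$. There are a random element $\omega$ independent of $\xi$ and vectors $\eta_t=\eta_t(\xi_{[t]},\omega)$ such that $\mathbb E[\eta\mid\xi]=\xi$ and the law of $\eta$ is a mixture of product laws with factors in $\mathcal M(4\gamma_1,CD_m\ln(2T))$.*

*Proof* Write $\mathbb E_{t-1}$ for expectation given $\xi_{[t-1]}$. Put $J=\lceil\log_4(4T)\rceil$ and call $\xi_t$ *large* if $\|\xi_t\|>2^J\sqrt m$. This event has conditional probability $p_t\le1/(4T)$.

Let $I_t^k$ indicate that exactly $k-1$ large values precede stage $t$. A union bound gives $\mathbb EI_t^k\le4^{1-k}$. Put

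$$X_t^0=\xi_t\mathbf 1\{\xi_t\text{ is not large}\},\qquad X_t^k=I_t^k\,\xi_t\mathbf 1\{\xi_t\text{ is large}\}\quad(k\ge1).$$

Then

$$\xi_t=\mathbb E_{t-1}\xi_t+\sum_{k\ge0}(X_t^k-\mathbb E_{t-1}X_t^k).\tag{9}$$

At the outset we choose one of the following constructions at random. Each reproduces one term of (9), divided by the probability of choosing it.

*The mean, with probability $1/2$.* Set $\eta_t=2\mathbb E_{t-1}\xi_t$. Its law is a mixture of products of point masses, each belonging to $\mathcal M(4\gamma_1,4)$.

*The term $k=0$, with probability $1/4$.* At each node, Lemma 6 and Strassen's theorem give a coupling in which $\eta_t$ has the law of $4Y_J$ and conditional mean $4(X_t^0-\mathbb E_{t-1}X_t^0)$ given $\xi_t$. Draw $\eta_t$ from this coupling with fresh randomness. Its law given the whole past is that of $4Y_J$, so the $\eta_t$ are independent. Their covariance is at most $CD_m\ln(2T)I$ by (6).

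*A term $k\ge1$, with probability $2^{-k-2}$.* Choose a uniform stage $\tau$. If $I_\tau^k=1$, then with probability $Tp_\tau$ let $\tilde X_\tau$ be a fresh draw from the law of $\xi_\tau$ given the past and given that it is large. In all other cases and stages put $\tilde X_t=0$. Then $\tilde X_t$ has the law of $X_t^k$, and $\mathbb E[\tilde X_t\mid\xi]=\mathbb E_{t-1}X_t^k$.

Let $Z$ be the process $X^k$ or the process $-\tilde X$, according to a fair coin. It has at most one nonzero stage, and $\Pr(Z\ne0)\le1/4$. Let $P_t$ be the law of $Z_t$ given $Z_{[t-1]}=0$. Away from the origin, $P_t$ is the law of $Z_t$ divided by a number that is at least $3/4$. So $P_t$ is symmetric, with second moment at most $\frac43\,4^{1-k}I$.

Let $Z'$ follow $Z$ up to and including its nonzero stage, and use fresh draws from $P_t$ afterwards. The law of $Z'_t$ given $Z'_{[t-1]}$ is always $P_t$, so $Z'$ has independent stages. The fresh draws are centered, whence

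$$\mathbb E[Z'_t\mid\xi]=\tfrac12(X_t^k-\mathbb E_{t-1}X_t^k).$$

Set $\eta=2^{k+3}Z'$. Its factors lie in $\mathcal M(342)$.

Averaging the constructions and using (9) gives $\mathbb E[\eta\mid\xi]=\xi$. □

**Theorem 9** *Under Assumption 1, for all $m,T\ge1$, $\gamma_1\ge0$ and $\gamma_2>0$,*

$$V^s(\mathcal M(\gamma_1,\gamma_2))\le V(\mathcal M(\gamma_1,\gamma_2))\le V^s\big(\mathcal M(4\gamma_1,\ CD_m\ln(2T)\,\gamma_2)\big).$$

*In particular, $\Gamma(m,T)\le CD_m\ln(2T)$.*

*Proof* The first inequality follows from Lemma 2. For the second, rescale so that $\gamma_2=1$. Take an admissible tree $\xi$, the process $\eta$ of Proposition 8, and any policy $\pi$.

The decisions $x=\mathbb E[\pi(\eta)\mid\xi]$ are feasible. They are nonanticipative because $\omega$ is independent of $\xi$. Jensen's inequality gives $\mathbb EF(x,\xi)\le\mathbb EF(\pi(\eta),\eta)$, and the right side is at most the worst-case cost of $\pi$ in the enlarged static model. Take the infimum over $\pi$ and apply Lemma 2. □

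For the lower bounds we use problems without decisions, in which $F$ is a maximum of finitely many linear functions. Then $V^s(\mathcal M(\gamma))$ is proportional to $\sqrt\gamma$. Consequently, for $\alpha,\beta>0$,

$$V(\mathcal M(1))\ge\alpha,\quad V^s(\mathcal M(\gamma))\le\beta\quad\Longrightarrow\quad\Gamma(m,T)\ge\gamma\alpha^2/\beta^2.\tag{10}$$

We call the values of the linear functions *rewards*. The idea is that a large reward at late stages confines the early choices to a short list, from which independent noise earns almost nothing. We first use it to obtain the dependence on the dimension.

**Proposition 10** *If $T\ge m^2$, then $\Gamma(m,T)\ge cD_m$.*

*Proof* Give every inner node of the $2m$-ary tree of depth $T$ an independent, uniformly random orthonormal basis of $\mathbb R^m$. Label its outgoing edges by the basis vectors and their negatives. A path defines a vector $u=(u_1,\dots,u_T)$. Put $F(z)=\max_uu^\top z$. Following a uniformly random path and playing $\xi_t=\sqrt m\,u_t$ shows that $V(\mathcal M(1))\ge T\sqrt m$.

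Choose $0=t_0<\dots<t_m=T$ with gaps at most $2T/m$. Fix $b$ and $m$ paths with distinct prefixes of length $t_b$, and let $W$ be the sum of their suffixes. The edge labels in these suffixes are independent and uniform on the sphere. Hence $\mathbb Ee^{y^\top W}\le e^{\|y\|^2/2}$ for all $y$, and integration over a Gaussian $y$ yields $\mathbb Ee^{\|W\|^2/4}\le2^{mT/2}$.

There are at most $m(2m)^{mT}$ such choices. By a union bound, we can fix the bases so that always

$$\|W/m\|\le\theta:=C\sqrt{T/D_m}.$$

Call a prefix of length $t_b$ *listed* if some continuation has suffix reward greater than $\theta\|z_{>t_b}\|$. By the last display, at most $m$ prefixes are listed for each $b$. The list depends only on $z_{>t_b}$ and is empty for $b=m$.

Given a path, take the largest $b$ for which its prefix is listed, or $b=0$ if there is none. Its reward between $t_b$ and $t_{b+1}$ is at most $\sqrt{2T/m}\,\|z\|$. Its reward after $t_{b+1}$ is at most $\theta\|z\|$.

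Under a product law with factors in $\mathcal M(1)$, each listed prefix has a reward with second moment at most $T$, conditionally on the suffix noise. So the largest absolute reward of a listed prefix has expectation at most $m\sqrt T$. Therefore

$$V^s(\mathcal M(1))\le m\sqrt T+\big(\sqrt{2T/m}+\theta\big)\sqrt{mT}\le CT\sqrt{\ln(2m)}.$$

Apply (10). □

To gain the factor $\ln T$, the scale that is rewarded at a given stage must also be unpredictable. We let it depend on earlier jumps of much larger scales.

Let $m$ be a power of two and let $s\ge C_1m$ be an integer, where $C_1$ is a large absolute constant. Put

$$A=s^2,\qquad \rho_a=16^{as},\qquad L=\rho_{A+2},\qquad N=L/A,\qquad K=s2^m,\qquad\gamma=D_msA/C_0 .$$

For $C_1$ large, each of $A$, $K$, $\gamma$ and $\ln(1+LK)$ lies between $1$ and $2^{s/100}$.

The horizon consists of $A$ *blocks* of $L$ stages. For $1\le a\le A$, *band* $a$ consists of the $s$ scales with $\rho_a\le r^2<4^s\rho_a$, and $\mathcal K_a$ is the set of its $K$ options. A *cell* is a pair $(b,a)$ of a block and a band. In this cell, the block is divided into $\ell_a=L/w_a\ge32^s$ *slots* of length $w_a=8^s\rho_a$. We use the following terms.

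- A *claim* in cell $(b,a)$ is a vector $u\in\mathbb R^{mT}$ supported on block $b$. Each nonzero stage component is $rv/m$, with $r$ in band $a$ and $v\in\{\pm1\}^m$. The *weight* of the claim, the sum of $r^2$ over these components, must be at most $N$.
- A *record* for $(b,a)$ consists of one claim in each cell $(b',a')$ with $b'<b$ and $a'>a$.
- A *schedule* $\chi$ makes each slot either idle or active with an option in $\mathcal K_a$. We attach one schedule to every cell and record.
- A *plan* consists of one claim in every cell, and so determines a record and a schedule for every cell. A component $rv/m$ is allowed in a plan only if its slot has an option $(r,\sigma)$ with $v\in\mathcal H_\sigma$.

Define

$$F(z)=\max_{\text{plans}}\ \sum_{b,a}u_{b,a}^\top z .\tag{11}$$

For a schedule $\chi$, put $\phi_\chi(l,k)=\mathbf 1\{\chi(l)=k\}-1/(AK)$, where $l$ is a slot and $k\in\mathcal K_a$. Use the inner product $\langle g,h\rangle=\ell_a^{-1}\sum_{l,k}g(l,k)h(l,k)$. For every slot, $\sum_k\phi_\chi(l,k)^2\le1$.

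**Lemma 11** *The schedules can be chosen so that*

(i) *$\langle\phi_\chi,\phi_{\chi'}\rangle\le2^{-s/3}$ for the schedules of any two distinct records of a cell;*

(ii) *every schedule is active on at most $2N$ stages;*

(iii) *$V(\mathcal M(1))\ge A^2N/72$.*

*Proof* Fill all slots of all schedules independently, using each option with probability $1/(AK)$.

A claim in a band above $a$ has at most $L/\rho_{a+1}=2^{-s}\ell_a$ nonzero components. So the logarithm of the number of records of $(b,a)$ is at most

$$A^2\,2^{-s}\ell_a\ln(1+LK)\le2^{-0.9s}\ell_a .$$

By Hoeffding's inequality, a given pair violates (i), or a given schedule violates (ii), with probability at most $\exp(-2^{-2s/3}\ell_a/2)$. Hence (i) and (ii) hold with probability greater than $0.99$.

For (iii), consider the following admissible process. At the start of a block, the earlier claims determine its $A$ schedules. At a stage where exactly one of them is active, with option $k$, draw from $P_k$. At other stages play $0$. In each cell, claim the realized jumps of its band in order until the weight limit would be exceeded. A claimed jump $rv$ earns $r^2$, so the reward equals the claimed weight.

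Let $W$ be the total weight of the realized jumps in a cell. Since $r^2\le w_a\le N/2$, the claimed weight is at least $\frac12\min\{W,N\}$.

Now average over the schedules as well. Those of the current block are independent of the past, so $\mathbb EW=N(1-1/A)^{A-1}\ge N/3$. The number of active stages in the cell has mean $N$ and variance at most $w_aN\le N^2/2$. Given the schedules, $W$ is a sum of at most that many independent terms, each with mean $1$ and variance at most $N/2$. Thus $\mathbb EW^2\le2N^2$.

The inequality $\min\{W,N\}\ge W/3-W^2/(36N)$ now shows that the expected claimed weight is at least $N/36$ per cell. The expected total reward given the schedules lies in $[0,A^2N]$ and has mean at least $A^2N/36$. It is therefore at least $A^2N/72$ with probability at least $1/72$. Some choice of schedules satisfies all three properties. □

**Lemma 12** *For these schedules, $V^s(\mathcal M(\gamma))\le2A^2N$.*

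*Proof* Fix a product law with factors in $\mathcal M(\gamma)$. For $\theta\in\{1,\sqrt\gamma\}$, definition (7) gives $r\,y_\sigma(z)\le\frac\theta2\big(r^2+f_k(z/\theta)\big)$. Write $\chi(t)$ for the option at an active stage $t$. Every claim $u$ allowed by a schedule $\chi$ of cell $(b,a)$ then satisfies

$$u^\top\xi\le\frac\theta2\Big(N+\sum_{t\text{ active}}\mathbb Ef_{\chi(t)}(\xi_t/\theta)\Big)+\Delta_{b,a},\tag{12}$$

where

$$\Delta_{b,a}=\sum_{\theta}\frac\theta2\sum_{l,k}\Big|\sum_{t\in\text{slot }l}\big(f_k(\xi_t/\theta)-\mathbb Ef_k(\xi_t/\theta)\big)\Big|$$

does not depend on $\chi$. Independence and (8) give

$$\mathbb E\Delta_{b,a}\le2\ell_aK\sqrt{w_a4^s\rho_a\gamma}=2LK\sqrt\gamma\,2^{-s/2}\le N/8 .$$

Taking $\theta=\sqrt\gamma$ in (12), and using (8) and Lemma 11(ii), we obtain the crude bound

$$u^\top\xi\le\tfrac32\sqrt\gamma\,N+\Delta_{b,a}.\tag{13}$$

For a sharper bound, let $g(l,k)\in[0,\gamma]$ be the average of $\mathbb Ef_k(\xi_t)$ over slot $l$. For $\theta=1$, the sum in (12) equals $L\langle g,\phi_\chi\rangle+h_{b,a}$, where

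$$h_{b,a}=\frac1{AK}\sum_{t\in\text{block }b}\ \sum_{k\in\mathcal K_a}\mathbb Ef_k(\xi_t).$$

The last bound in (8) and the choice of $\gamma$ give $\sum_ah_{b,a}\le L$.

Call a record *aligned* if its schedule has $\langle g,\phi_\chi\rangle>1/A$. If the record is not aligned, then

$$u^\top\xi\le N+h_{b,a}/2+\Delta_{b,a}.\tag{14}$$

If a cell has $q$ aligned records, the Cauchy–Schwarz inequality and Lemma 11(i) give

$$q/A\le\sqrt K\,\gamma\,\sqrt{q+q^22^{-s/3}} .$$

Since $KA^2\gamma^2\,2^{-s/3}\le1/2$, it follows that $q\le2KA^2\gamma^2$.

Call a claim *listed* if it occurs in an aligned record of some cell. The listed claims are deterministic, and there are at most $2KA^6\gamma^2$ of them. Each has $\mathbb E(u^\top\xi)^2\le\gamma N$. The maximum $\Delta'$ of their absolute rewards therefore satisfies

$$\mathbb E\Delta'\le\sqrt{2KA^6\gamma^3N}\le N/8 .$$

Now consider any plan. Call a cell *exceptional* if its record is aligned and its claim is not listed. If $(b,a)$ is exceptional, then the claims in all cells with $b'<b$ and $a'>a$ are listed. Hence no two exceptional cells have the same value of $a+b$, and there are at most $2A$ of them.

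Use (13) for exceptional cells, (14) for cells whose record is not aligned, and $\Delta'$ for the rest. This gives

$$F(\xi)\le3A\sqrt\gamma\,N+\tfrac32A^2N+\sum_{b,a}\Delta_{b,a}+A^2\Delta'.$$

Finally, $3\sqrt\gamma/A=3\sqrt{D_m/(C_0s)}\le1/4$. Taking expectations proves the lemma. □

**Theorem 13** *There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $T\ge\exp(Cm^3)$,*

$$c\,\frac{m\ln T}{\ln(2m)}\le\Gamma(m,T)\le C\,\frac{m\ln T}{\ln(2m)}.$$

*Proof* The upper bound is Theorem 9. For the lower bound, take the largest $s$ with $AL\le T$ and ignore the remaining stages. Since $\ln(AL)=\Theta(s^3)$, we have $s\ge C_1m$ and $sA\ge c\ln T$. Lemmas 11 and 12 with (10) give $\Gamma(m,T)\ge\gamma/144^2\ge cD_m\ln T$. □

## 4 Approximation Thresholds for Linear Problems

In this section $X_t=[-1,1]^{n_t}$, and $F$ satisfies Assumption 1 and is given as the optimal value of a rational linear program with $(x,\xi)$ on its right-hand side. An instance also specifies a tolerance $\delta\in(0,1)$ and the constant $H\ge1$. Its *size* is

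$$S=\text{encoding length}+n+m+T+H+1/\delta .$$

No scenario tree is part of the input. Let $\lambda\mathcal P$ be the set of laws of $\lambda\xi$ with $\xi\sim P\in\mathcal P$. Thus $\lambda\mathcal M(1)=\mathcal M(\lambda^2)$.

**Definition 14** *A $\lambda$-approximation for $\mathcal P$ is a number $v$ with $V(\mathcal P)-\delta\le v\le V(\lambda\mathcal P)+\delta$.*

We recall some facts from [18, Chapter 8]. A function of independent finite-valued variables, called *sources*, has *degree* at most $d$ if it is a sum of functions of at most $d$ sources each. *Level* $k$ is the orthogonal complement of degree $k-1$ within degree $k$. The operator $\mathsf N_\rho$ resamples each source independently with probability $1-\rho$ and takes the expectation. It multiplies level $k$ by $\rho^k$.

Put $\delta'=\delta/(10(T+1))$.

**Assumption 15** *The vector $Y\in\mathbb R^m$ is a polynomial-time computable function of $S^{O(1)}$ sources. The sources can be sampled in polynomial time, and each of their values has probability at least $S^{-O(1)}$. Moreover, $\|Y\|\le S^{O(1)}$, $Y$ lies in a single level $e\in\{1,2\}$, and every convex $H$-Lipschitz $f$ satisfies*

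$$\sup_{P\in\mathcal P}\mathbb E_Pf\le\mathbb Ef(Y)+\delta'.\tag{15}$$

Give each stage $t$ its own sources and its own copy $Y^t$ of $Y$. Let $\hat F(x,\xi)=F(x,\xi)+2H\sum_i(|x^i|-1)_+$, where $x^i$ runs over the coordinates of $x$. Projecting any coordinate onto $[-1,1]$ does not increase $\hat F$. Define

$$U_t(x_{[t-1]},\xi_{[t]})=\min_{x_t,\,p}\ \mathbb E\,\hat F\big(x_{[t]},p_{t+1},\dots,p_T,\ \xi_{[t]},Y^{t+1},\dots,Y^T\big),\tag{16}$$

where $x_t$ is unconstrained and $p_u$ is a function of degree at most $d$ of the sources of stages $t+1,\dots,u$.

**Algorithm 1** The Dominating Distribution Method

**Initialization:** *Fix $\rho\in(0,1)$. Take the least $d\ge1$ with $3Hn\rho^d\le\delta/10$.*

**Decision Step:** *At stage $t=0,\dots,T$, after observing $\xi_{[t]}$, solve (16) to expected accuracy $\delta'$ by the stochastic subgradient method. Implement the projection of $x_t$ onto $X_t$ and discard $p$.*

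**Bound Step:** *At stage $0$, estimate the objective value of the computed solution by sampling, and report the estimate $v$.*

**Proposition 16** *Under Assumption 15 and for fixed $\rho$, Algorithm 1 uses $S^{O(\log S)}$ arithmetic operations and evaluations of $F$ and a subgradient. With probability at least $2/3$,*

$$V(\mathcal P)-\delta\le v\le V(\{\mathrm{law}(Y/\rho^e)\})+\delta,$$

*and the expected cost of the algorithm's policy under every admissible process is at most $v+\delta$.*

*Proof* The function $U_{t+1}$ is convex and $H$-Lipschitz in $\xi_{t+1}$. Fixing the sources of stage $t+1$ turns a feasible solution of (16) into a feasible solution of the next stage's problem. So the objective value of any feasible $(x_t,p)$ is at least

$$\mathbb E\,U_{t+1}(x_{[t]},\xi_{[t]},Y^{t+1})\ \ge\ \sup_{P\in\mathcal P}\mathbb E_P\,U_{t+1}(x_{[t]},\xi_{[t+1]})-\delta',$$

by (15). Summing over the stages bounds the expected cost under every admissible process by $U_0+\delta/5$. The same argument with exact minimizers, together with Lemma 2, gives $V(\mathcal P)\le U_0+\delta/5$.

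Next, let $x$ be an optimal policy for the independent noise $Y^t/\rho^e$, regarded as a function of the sources. The policy $\mathsf N_\rho x$ is feasible and nonanticipative, and $\mathsf N_\rho(Y^t/\rho^e)=Y^t$. By Jensen's inequality, its cost under the noise $Y^t$ is at most $V(\{\mathrm{law}(Y/\rho^e)\})$. Deleting its levels above $d$ preserves nonanticipativity and changes it by at most $\rho^d\sqrt n$ in $L^2$. As $\hat F$ is $3H\sqrt n$-Lipschitz in $x$,

$$U_0\le V(\{\mathrm{law}(Y/\rho^e)\})+\delta/10 .$$

It remains to solve (16). The rules have an orthonormal product basis of $S^{O(d)}$ functions, each bounded by $S^{O(d)}$. Hence $\|p\|_\infty\le S^{O(d)}\|p\|_2$, and $\|p\|_2^2\le\|p\|_1\|p\|_\infty$ gives $\|p\|_2\le S^{O(d)}\|p\|_1$.

Comparison with the zero rule shows that a minimizer has $\mathbb E\sum_i(|x^i|-1)_+\le\sqrt n$. Its coefficients therefore lie in a ball of radius $S^{O(d)}$. The stochastic subgradients also have norm at most $S^{O(d)}$. After $M$ steps, the projected stochastic subgradient method has expected error at most a constant times the product of these two bounds divided by $\sqrt M$ [23]. Thus $S^{O(d)}$ steps suffice, and $O(d\log S)$ bits of precision make rounding errors negligible.

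By Markov's inequality, the optimization error at stage $0$ is at most $\delta/4$ with probability at least $0.8$. With $S^{O(d)}$ samples, the sampling error is at most $\delta/4$ with probability at least $0.9$. Then $|v-U_0|\le\delta/2$, which gives all the stated bounds. Finally, $d=O(\log S)$. □

We now show that replacing $\mathcal P$ by a single distribution is essentially optimal. A *label cover* instance consists of a bipartite graph, a probability distribution on its edges, and a possibly partial map $\psi_{ij}$ from labels to labels for each edge $ij$. Its *value* is the maximum, over labelings of the vertices, of the probability that $\psi_{ij}$ maps the label of $i$ to the label of $j$.

**Proposition 17** ([24], Corollary 1.4) *For every constant $\kappa>0$, it is NP-hard to decide whether a label cover instance of size $N$, with at most $N$ labels, has value $1$ or value at most $(\log N)^{-\kappa}$.*

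**Lemma 18** *Let $K\ge2$ be a power of two, and let each of $f_1,\dots,f_K$ be a maximum of finitely many rational affine functions. Suppose that for each $k$ some $P_k\in\mathcal P$ has $\mathbb E_{P_k}f_k\ge1$. Suppose also that every $P$ in a second ambiguity set $\mathcal P'$ satisfies*

$$\frac1K\sum_k\mathbb E_Pf_k\le\frac14,\qquad|\mathbb E_Pf_k|\le M,\qquad\mathbb E_Pf_k^2\le W.$$

*From a label cover instance of size $N$ and value $\mathrm{val}$ one can construct a problem without decisions such that*

$$\mathrm{val}=1\ \Longrightarrow\ V(\mathcal P)\ge1,\qquad\qquad V(\mathcal P')\le\tfrac12+M\sqrt{K\cdot\mathrm{val}}\,.$$

*The time is polynomial in $N$, $K$, $W$ and the encoding length of the $f_k$. The constant $H$ can be any common Lipschitz constant of the $f_k$.*

*Proof* Identify the indices $k$ with the field $\mathbb F_K$, and the labels with distinct vectors in $\mathbb F_K^q$, where $q=\lceil\log_KN\rceil$. For $l=(\alpha,\beta)\in\mathbb F_K^q\times\mathbb F_K$ and a label $\tau$, put $\chi_\tau(l)=\alpha^\top\tau+\beta$. For uniform $l$, these variables are uniform and pairwise independent. Repeat all values of $l$ equally often until their number $L$ is at least $16NW$.

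Create a stage $(j,l)$ for each right vertex $j$ and each $l$. Put

$$\Phi_{j,\tau}(\xi)=\frac1L\sum_lf_{\chi_\tau(l)}(\xi_{j,l}),\qquad F(\xi)=\max_{(\sigma_i)}\ \mathbb E_{ij}\,\Phi_{j,\psi_{ij}(\sigma_i)}(\xi).$$

Here $(\sigma_i)$ labels the left vertices, $\mathbb E_{ij}$ averages over edges, and a term is $0$ when $\psi_{ij}(\sigma_i)$ is undefined. The maximum separates over $i$, so $F$ is the value of a linear program of polynomial size.

If a labeling $(\sigma_i),(\tau_j)$ satisfies all edges, draw $\xi_{j,l}$ from $P_{\chi_{\tau_j}(l)}$. Then $\mathbb EF\ge1$.

Now take any process admissible for $\mathcal P'$. Let $g_j(l,k)$ be the conditional expectation of $f_k(\xi_{j,l})$ given the past. Use the uniform inner product on pairs $(l,k)$, and put

$$\phi_\tau(l,k)=K\mathbf 1\{\chi_\tau(l)=k\}-1,\qquad z_{j,\tau}=\langle g_j,\phi_\tau\rangle .$$

Then $\Phi_{j,\tau}\le\frac14+z_{j,\tau}+\Delta_{j,\tau}$, where $\Delta_{j,\tau}$ is an average of $L$ martingale differences. Since $\mathbb E\Delta_{j,\tau}^2\le W/L$, we have $\mathbb E\max_\tau|\Delta_{j,\tau}|\le1/4$.

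The vectors $\phi_\tau$ are orthogonal with squared norm $K-1$. Bessel's inequality gives $\sum_\tau z_{j,\tau}^2\le KM^2$ on every sample path. We may therefore label each $j$ at random, using $\tau$ with probability at least $z_{j,\tau}^2/(KM^2)$. For every $(\sigma_i)$, this shows that

$$\mathbb E_{ij}\,z_{j,\psi_{ij}(\sigma_i)}^2\le KM^2\,\mathrm{val}.$$

The Cauchy–Schwarz inequality yields $\mathbb EF\le\frac12+M\sqrt{K\cdot\mathrm{val}}$. □

**Theorem 19** *There are absolute constants $c,C>0$ with the following properties for $\mathcal P=\mathcal M(1)$.*

(i) *A $\lambda$-approximation with $\lambda^2=CD_m\ln S$ can be computed in randomized time $S^{O(\log S)}$, with $m$ part of the input. The policy guarantee of Proposition 16 also holds.*

(ii) *For every fixed $m$, including $m=1$, computing a $\lambda$-approximation with $\lambda^2=\max\{1,cD_m\ln S\}$ is NP-hard.*

*Proof* (i) Put $J=\lceil\log_2(4H\sqrt m/\delta')\rceil$ and $\kappa=\lceil160\sqrt{D_m}\rceil$. For $\xi\sim P\in\mathcal M(1)$ and $X$ as in Lemma 6, we have $\mathbb E\|\xi-(X-\mathbb EX)\|\le2^{1-J}\sqrt m$. So $\kappa R_JG$ satisfies (15) with error $\delta'/2$.

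Replace each coordinate of $G$ by a sum of $q^2$ independent signs divided by $q$. This variable is within distance $1/q$ of a standard Gaussian in the Wasserstein-1 metric [25]. For a suitable $q=S^{O(1)}$, the resulting vector $Y$ satisfies (15). With $R_J$ and the signs as sources, it lies in level $2$, so Assumption 15 holds. Take $\rho=1/2$. The law of $4Y$ belongs to $\mathcal M(CD_m\ln S)$, and Proposition 16 applies.

(ii) Let $J$ be a power of two between $\log_2N$ and $2\log_2N$. Use the $K=J2^m$ functions (7) with $r<2^J$. By Lemma 7, Lemma 18 applies with

$$\mathcal P'=\mathcal M(\gamma),\qquad\gamma=D_mJ/(4C_0),\qquad M=\gamma,\qquad W=4^J\gamma .$$

For large $N$, the bound $\mathrm{val}\le(\log N)^{-4}$ gives $V(\mathcal P')\le3/4$. Take $\delta=1/10$. For $N$ large in terms of $m$, we have $S\le N^C$, and so $\gamma\ge\max\{1,cD_m\ln S\}$. The stated approximation then distinguishes the two cases of Proposition 17. □

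When the branches are prescribed, as in [1], and are the same at every node, the threshold can be found exactly. Define the *convex-order radius*

$$\lambda(\mathcal P)=\inf\{\lambda\ge1:\ \text{some }Z\text{ with law in }\mathcal P\text{ has }\xi\le_{cx}\lambda Z\text{ for all }\xi\text{ with law in }\mathcal P\},\tag{17}$$

with $\inf\emptyset=\infty$.

**Theorem 20** *Fix a finite set $\Omega\subset\mathbb Q^m$ and a closed convex set $\mathcal P$ of distributions on $\Omega$ that contains a centered distribution. Fix $\lambda\ge1$.*

(i) *If $\lambda>\lambda(\mathcal P)$, a $\lambda$-approximation can be computed in randomized time $S^{O(\log S)}$, with the policy guarantee of Proposition 16.*

(ii) *If $\lambda<\lambda(\mathcal P)$, computing a $\lambda$-approximation is NP-hard.*

*Proof* (i) Choose a rational $\lambda_1<\lambda$ and $Z$ with law in $\mathcal P$ such that $\lambda_1Z$ dominates $\mathcal P$. Convex order preserves means, so $Z$ is centered. Choose a rational $\rho<1$ with $\lambda_1\le\rho^3\lambda$.

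Since $\Omega$ is rational, there is a centered $Z'$ whose probabilities are rational and within a factor $\rho$ of those of $Z$. Each of the two laws is a mixture of the other, with weight $\rho$, and a centered law. Jensen's inequality gives $\rho Z\le_{cx}Z'$ and $\rho Z'\le_{cx}Z$.

Thus $Y=\lambda_1Z'/\rho$ satisfies Assumption 15 with one source and $e=1$, and $Y/\rho\le_{cx}\lambda Z$. Induction in (4) gives $V(\{\mathrm{law}(Y/\rho)\})\le V(\lambda\mathcal P)$. Apply Proposition 16.

(ii) Put $h(f)=\max_{P\in\mathcal P}\mathbb E_Pf$. By (17), for each $P\in\mathcal P$ there is a convex $f$ with $h(f)>\mathbb E_Pf(\lambda\xi)$. As the supports are finite, $f$ can be taken to be a maximum of finitely many rational affine functions. By compactness, finitely many such functions $f_k$ serve for all $P$.

The minimax theorem then gives weights $w_k\ge0$, which we may take rational, and $\epsilon>0$ such that

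$$\sum_kw_k\big(h(f_k)-\mathbb E_Pf_k(\lambda\xi)\big)\ge\epsilon\qquad\text{for all }P\in\mathcal P.$$

Add zero functions until their number $K\ge2$ is a power of two. Multiply each $f_k$ by $w_k\lceil2K/\epsilon\rceil$, and add an integer to it so that $1\le h(f_k)<2$. The new functions satisfy $K^{-1}\sum_k\mathbb E_Pf_k(\lambda\xi)\le0$ for all $P\in\mathcal P$.

Lemma 18 now applies with $\mathcal P'=\lambda\mathcal P$ and with constant $K$, $M$ and $W$. Proposition 17 completes the proof, with $\delta=1/10$. □

**Remarks.**

(1) By compactness, $\lambda(\mathcal P)=1$ exactly when $\mathcal P$ has a largest element in convex order. Unless NP has randomized quasi-polynomial algorithms, these are the only sets in Theorem 20 that admit a quasi-polynomial $\lambda$-approximation for every $\lambda>1$. If two members of $\mathcal P$ have different means, then $\lambda(\mathcal P)=\infty$ and every constant factor is NP-hard.

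(2) As an example, let a demand deviation lie in $\{-2,-1,0,1,2\}$, with mean $0$ and variance at most $1$. The masses $p_1,p_2$ at $1$ and $2$ satisfy $2p_1+6p_2\le1$, and both extreme cases are attained. So for $x\ge0$,

$$\max_P\mathbb E_P(\xi-x)_+=\max\{(1-x)/2,\ (2-x)/6,\ 0\}.$$

By symmetry and convexity we may take $Z$ symmetric, with mass $a$ at each of $\pm1$ and mass $b$ at each of $\pm2$, where $2a+8b\le1$. Domination means that $\mathbb E(\lambda Z-x)_+$ is at least the displayed function for all $x\ge0$. The points $x=0$ and $x=\lambda$ give $\lambda(1-4b)\ge1$ and $\lambda(1+6b)\ge2$, and hence $\lambda\ge7/5$. The choice $a=3/14$, $b=1/14$ attains this value. The approximation threshold for this set is therefore exactly $7/5$.

## 5 Conclusion

For convex Lipschitz problems with mean–covariance ambiguity, a known mean and unrestricted support, time consistency costs at most a factor of order $m\ln(2T)/\ln(2m)$ in the covariance bound. This order is sharp for long horizons. With the instance size in place of the horizon, the same order separates quasi-polynomial approximability from NP-hardness for each fixed $m$. On a fixed finite support, the dividing line is exactly the convex-order radius.

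These are worst-case results. The constants have not been optimized, and the costs used in the lower bounds of Section 3 have exponentially many linear pieces. For $m^2\le T<\exp(Cm^3)$, our bounds on $\Gamma(m,T)$ differ by a factor of order at most $\ln T$. We also leave open which factors can be reached in polynomial time, and what happens when the technology matrices are random.
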